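# A Ninth-Root Law for Spectral Conjugate Filters on Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral conjugate splits a directed Laplacian into commuting dissipative and asymmetric operators. Convolutional layers built on this split are normalized through eigenvalues, whereas the amplification of a signal is governed by singular values. We ask how far apart the two are on a typical dense directed graph. For Gaussian edge weights conditioned on equal degrees, we show that the asymmetric operator, rescaled to spectral radius one, has norm $N^{1/9+o(1)}$. More generally, its singular value of index $N^\alpha$ is $N^{(1-\alpha)/9+o(1)}$. The same law holds for the quotient operator, for non-dissipative transport, and for every smooth kernel of a real Gaussian matrix that is not holomorphic on the limiting spectrum. The exponent comes from rare clusters of exactly four eigenvalues. On graphs of fixed size with independent bounded weights, the same clusters leave the spectral conjugate with finite moments only below order $9/2$.

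## 1 Introduction

The spectral conjugate of a matrix keeps its eigenvectors and conjugates its eigenvalues (Nevanlinna, 2018). Chan, Petruso and Van De Ville (2026) use it to build shift-invariant convolutional layers on directed graphs. Their operators are rescaled to have spectrum in $[-1,1]$, and their transport filter has eigenvalues of unit modulus. On a normal graph, such as the directed cycle, these facts bound the gain by one.

On a non-normal graph they do not. The usual substitute is the condition number of the eigenvector matrix, which for a Gaussian matrix of size $N$ is at least of order $\sqrt N$. This bound ignores that conjugation takes nearly equal values at nearby eigenvalues, so that large spectral projectors almost cancel. How much gain is left after this cancellation, and along how many directions? We determine both exponents.

**Contributions.** (1) We prove that a non-holomorphic filter of a real Gaussian matrix has $m$-th singular value $(N/m)^{1/9}N^{o(1)}$ for $m=N^\alpha$, $0\le\alpha<1$. (2) We deduce this law for the asymmetric, quotient and transport operators of a random directed graph. (3) We trace it to clusters of four eigenvalues, through a moment inequality for triangular Gaussian matrices. (4) We find the critical moment $9/2$ of the spectral conjugate on graphs of fixed size, without a Gaussian assumption.

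## 2 Spectral Split, Gain, and Eigenvalue Clusters

### 2.1 Why the spectrum does not bound the gain

Notations are collected in Appendix A and proofs in Appendix B. Let $L=D-W=P\operatorname{diag}(\lambda_i)P^{-1}$ be a directed Laplacian with simple spectrum. A kernel $h$ induces the filter $h(L)=P\operatorname{diag}(h(\lambda_i))P^{-1}$. The kernel $\bar z$ gives the spectral conjugate $L^\sharp$, and from it
$$L^\circ=\tfrac12(L+L^\sharp),\qquad L^\uparrow=\tfrac12(L-L^\sharp),\qquad Z=-jL^\uparrow(L^\circ)^D,$$
where $j^2=-1$ and $(\cdot)^D$ is the Drazin inverse. We write $\widetilde L^\uparrow$ and $\widetilde Z$ for $-jL^\uparrow$ and $Z$ divided by their spectral radii.

For a compactly supported $C^1$ kernel, the Cauchy–Pompeiu formula reads
$$h(L)=\frac1\pi\int\bar\partial h(z)\,(L-z)^{-1}\,d^2z. \tag{1}$$
A non-holomorphic filter thus sees the resolvent between the eigenvalues, where its norm can be large.

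### 2.2 A random directed graph

Take $N+1$ nodes and independent weights $\mathcal N(1,\nu^2)$ on all ordered pairs, loops included. Condition on all in- and out-degrees being $N+1$. For $0<\nu\le1/(3\sqrt{\log N})$, all weights are positive with high probability (w.h.p.). The conditioning projects the noise onto $\mathbf 1^\perp$ on both sides, so in an orthonormal basis starting with the constant signal,
$$L=0\oplus\big((N+1)I-\nu G\big). \tag{2}$$
Here $G$ is a real Ginibre matrix, i.e., $N\times N$ with independent standard normal entries. Its spectrum $\Lambda$ fills the disc of radius $\sqrt N$ with spacing of order one.

### 2.3 Why four eigenvalues

We begin with a heuristic. On $k$ eigenvalues at mutual distance $\eta$, the divided difference of $\bar z$ has size $\eta^{2-k}$. Eigenvalue repulsion leaves about $N\eta^{(k-1)(k+2)}$ such clusters. The tightest one should therefore produce the gain $N^{(k-2)/((k-1)(k+2))}$. For $k=2,3,4,5$ the exponents are $0,\frac1{10},\frac19,\frac3{28}$, and $k=4$ is the unique maximizer because
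$$(k-1)(k+2)-9(k-2)=(k-4)^2. \tag{3}$$

Two propositions make this count rigorous. Let $n(z,r)$ be the number of eigenvalues in the closed disc $B(z,r)$. Let $Q_x$ be the unit square centered at $x\in\mathbb Z+j\mathbb Z$, where $x$ ranges over the squares meeting $\mathcal D=B(0,3\sqrt N)$. We measure crowding by
$$\omega(z)=\prod_{\lambda\in\Lambda}\max\{1,|z-\lambda|^{-1}\},\qquad \Omega_x=\int_{Q_x}\omega(z)\,d^2z .$$

**Proposition 1 (Crowding).** There is a constant $K$ such that, for every $\epsilon>0$, w.h.p.:

(i) $n(z,r)\le K(r^2+\sqrt{\log N})$ for all $z$ and all $r\ge1$;

(ii) $\sum_x\Omega_x^9\le N^{1+\epsilon}$.

Averaging over circles gives $\int(u^4-1)^{-1}d^2u=-\pi$. We can thus fix $c_0\in(0,\frac14]$ such that $|\int\prod_{k=1}^4(u-u_k)^{-1}d^2u|\ge3$ whenever all $|u_k-j^k|\le c_0$.

**Definition 1 (Quartet).** Four points form an *$\eta$-quartet* with center $z_0$ if they can be written $z_0+\eta\zeta u_k$, with $|\zeta|=1$ and $|u_k-j^k|\le c_0$.

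**Proposition 2 (Quartets are present).** Let $\mathcal O$ be a closed disc in $\{|z|<1\}\setminus\mathbb R$. Suppose $\eta\le\frac14$ and $N\eta^{18}\ge N^c$ for some $c>0$. Then w.h.p. $\Lambda$ contains at least $N\eta^{18}/\log^4N$ disjoint $\eta$-quartets centered within distance one of $\sqrt N\mathcal O$.

## 3 Gain of Spectral Conjugate Filters

### 3.1 From clusters to gain

In real Schur form, $G$ is block upper triangular with independent Gaussian entries above the diagonal blocks. The next inequality integrates these entries out.

**Proposition 3 (Moment inequality).** Let $A$ be block upper triangular with simple spectrum, fixed diagonal blocks $B_v$, and independent standard normal entries above them. For bounded, compactly supported $\phi$, set
$$F=\int\phi(z)(A-z)^{-1}d^2z,\qquad r_v(z)=(B_v-z)^{-1},\qquad g_v(z,w)=\operatorname{tr}r_v(z)r_v(w)^*.$$
For every integer $p\ge2$ and every $a>1$ there is $C_*=C_*(p,a)$ such that
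$$\mathbb E\operatorname{tr}(FF^*)^p\le\sum_{U\ne\emptyset}C_*^{|U|}I_U^p,\qquad I_U=\iint\phi(z)\overline{\phi(w)}\prod_{v\in U}g_v\prod_{v\notin U}(1+ag_v)\,d^2z\,d^2w,$$
where $U$ runs over sets of blocks.

The freedom to take $a$ close to one is essential, since the last product grows like $N^a$.

### 3.2 The ninth-root law

Write $s_1\ge s_2\ge\cdots$ for singular values.

**Theorem 1 (Ninth-root law).** Let $h$ be continuously differentiable on $B(0,3)$, and let $H=h(G/\sqrt N)$, which is defined w.h.p.

(i) *(Upper bound)* For every $\epsilon>0$, w.h.p. $\sum_m s_m(H)^9\le N^{1+\epsilon}$.

(ii) *(Exact exponent)* If $h$ is not holomorphic on the open unit disc, then for every $\alpha\in[0,1)$,
$$\frac{\log s_{\lceil N^\alpha\rceil}(H)}{\log N}\longrightarrow\frac{1-\alpha}9\quad\text{in probability}.$$
In particular, $\|H\|=N^{1/9+o(1)}$.

The conclusions also hold for $H=h_N(G/\sqrt N)$ if $h_N\to h$ in $C^1(B(0,3))$.

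In contrast, a fixed polynomial in $G/\sqrt N$ has bounded norm, since $\|G\|\le3\sqrt N$ w.h.p.

**Corollary 1 (Gain of the layers).** On the graph (2), each of
$$\widetilde L^\uparrow,\qquad\widetilde Z,\qquad\exp\big(\beta L^\uparrow/(\nu\sqrt N)\big)\quad(\beta\in\mathbb R\setminus\{0\}\text{ fixed})$$
has spectral radius one, and its singular value of index $\lceil N^\alpha\rceil$ is $N^{(1-\alpha)/9+o(1)}$ w.h.p.

Changing the sign of $\beta$ inverts the transport filter. Although it only rotates the phase of each Fourier coefficient, it therefore amplifies some signals by $N^{1/9+o(1)}$ and attenuates others by a factor of the same order. The Cartesian component $\frac12(L-L^T)$, rescaled like $L^\uparrow$, has bounded norm.

### 3.3 What about graphs of fixed size

**Theorem 2 (Critical moment).** Fix $N\ge4$. Give the complete directed graph on $N+1$ nodes independent weights in $[1,2]$, with densities bounded above and away from zero. Then, for $q>0$,
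$$\mathbb E\|L^\sharp\|^q<\infty\iff q<9/2 .$$

## 4 Related Works

**Non-holomorphic filters.** The functional calculus is that of Nevanlinna (2018). The split was introduced for diagonalizable Laplacians by Chan, Cionca, Škultéty and Van De Ville (2026). Chan, Petruso and Van De Ville (2026) extend it and bound the gain on each Jordan block. Those bounds hold in Fourier coordinates, so they are compatible with our vertex-domain results.

**Eigenvectors of random matrices.** Chalker and Mehlig (1998), Fyodorov (2018) and Bourgade and Dubach (2020) show that bulk eigenvalues of Ginibre matrices have condition numbers of order $\sqrt N$. The recursion over Schur columns used below comes from this line of work. Banks et al. (2020) and Jain et al. (2021) bound the condition number of the eigenvector matrix by powers of $N$ in the real case. That route cannot bound a filter below order $\sqrt N$. We know of no earlier determination of the growth exponent of a smooth non-holomorphic filter.

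**Overcrowding.** Our cluster estimates adapt the isotropic averaging and mimicry arguments developed for Coulomb gases by Thoma (2022). Here they must also handle real eigenvalues and conjugate pairs. Proposition 3 is in the spirit of the inequalities of Rosenthal (1970) and Kim and Vu (2000).

## 5 Conclusion

On a dense Gaussian directed graph, normalizing the asymmetric and quotient operators by their spectra leaves a gain of $N^{1/9+o(1)}$. This is unbounded, yet far below the eigenvector condition number. It is also confined to few directions: at most $N^{1+o(1)}t^{-9}$ singular values exceed $t$.

**Outlooks and limitations.** Theorem 1 uses the Gaussian law and equal degrees, and we do not prove it for sparse or unweighted graphs. It identifies exponents only, and the factor $N^{o(1)}$ may dominate at practical sizes. We expect, but have not shown, that $N^{-1/9}\|H\|$ converges in distribution.

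## Appendix A: Notations and Quoted Results

Constants $c,C>0$ may change from line to line and, outside B.5, do not depend on $N$. We write $X\prec Y$ if, for every $\epsilon>0$, w.h.p. $X\le N^\epsilon Y$, simultaneously for all values of the parameters. The Frobenius norm is $\|\cdot\|_F$.

For a finite set $S\subset\mathbb C$, $p_S$ is its monic polynomial and $\Delta(S)$ its Vandermonde product. A *configuration* is a conjugation-invariant finite set. Let $\mu$ be Lebesgue measure on the real coefficients of $p_S$. On configurations with $l$ real points and $k$ conjugate pairs, it is the image of $\frac{|\Delta(S)|}{l!\,k!}$ times Lebesgue measure on $\mathbb R^l\times\mathbb C^k$.

**(F1) Eigenvalue density** (Lehmann and Sommers, 1991; Edelman, 1997; see Borodin and Sinclair, 2009, §§3–4). The $\mu$-density of $\Lambda$ is proportional to $\prod_{\lambda\in\Lambda}\kappa(\lambda)$, where
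$$\kappa(\lambda)^2=e^{-\Re(\lambda^2)}\operatorname{erfc}(\sqrt2|\Im\lambda|)\asymp\frac{e^{-|\lambda|^2}}{1+|\Im\lambda|}.$$

**(F2) Real Schur form** (Edelman, 1997). Order the real eigenvalues and conjugate pairs by any measurable rule. Given $\Lambda$, the matrix $G$ is distributed, up to orthogonal similarity, as a block upper triangular matrix $A$ with diagonal blocks in that order. Given the blocks, the entries above them are independent standard normal. A $2\times2$ block $B_v$ is unitarily similar to $\begin{pmatrix}\lambda&\delta_v\\0&\bar\lambda\end{pmatrix}$. The $\delta_v\ge0$ are conditionally independent, with densities proportional to $\delta e^{-\delta^2/2}(\delta^2+4(\Im\lambda)^2)^{-1/2}$.

In particular $\mathbb P(\delta_v^2>s)\le e^{-s/2}$. With $\delta_v=0$ for $1\times1$ blocks and $p_v$ the characteristic polynomial of $B_v$,
$$g_v(z,w)=\sum_{\lambda\in\sigma(B_v)}\frac1{(\lambda-z)\overline{(\lambda-w)}}+\frac{\delta_v^2}{p_v(z)\overline{p_v(w)}}. \tag{4}$$

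**(F3) Local circular law** (Alt et al., 2021, Theorems 2.1 and 2.3). W.h.p. the spectral radius of $G$ is $(1+o(1))\sqrt N$. For fixed $\epsilon,b>0$, uniformly over $f\in C^2$ supported in $\mathcal D$, with probability $1-O(N^{-b})$,
$$\Big|\sum_{\lambda\in\Lambda} f(\lambda)-\frac1\pi\int_{B(0,\sqrt N)}f\Big|\le N^\epsilon\|\nabla^2f\|_{L^1}.$$

**(F4) Gaussian polynomials** (hypercontractivity; Carbery and Wright, 2001). A nonzero nonnegative polynomial $Y$ of degree at most $d$ in independent Gaussians satisfies $\mathbb EY^p\le C_{p,d}(\mathbb EY)^p$ and $\mathbb P(Y\le s\,\mathbb EY)\le C_ds^{1/d}$.

## Appendix B: Proofs of Theorems and Propositions

### B.1 Proof of Proposition 1 (Crowding)

**Moving eigenvalues.** Fix a configuration $\Lambda'$ of size $N-s$ and put $V=\kappa|p_{\Lambda'}|$. For a nonnegative function $a$ on configurations of size $s$, define its mass
$$\mathfrak m(a)=\int a(S)\prod_{\lambda\in S}V(\lambda)\,d\mu(S).$$
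Families of configurations are identified with their indicators. If $\mathfrak m(a)\le\vartheta\,\mathfrak m(b)$ for all $\Lambda'$, then (F1) and Fubini's theorem give, for every $f\ge0$,
$$\mathbb E\sum_{S\subset\Lambda}a(S)f(\Lambda\setminus S)\le\vartheta\,\mathbb E\sum_{S\subset\Lambda}b(S)f(\Lambda\setminus S). \tag{5}$$
Suppose $\xi-z_*$ has a rotation-invariant law supported in $B(0,R)$, with $R\ge1$. Subharmonicity of $\log|p_{\Lambda'}|$ and the form of $\kappa$ give
$$\mathbb E\log V(\xi)\ge\log V(z_*)-CR^2. \tag{6}$$

**Lemma 1 (Spreading).** Let $\Im z_0\ge0$, $R\ge1$, $y=R+\Im z_0$ and $V_*=\max_{B(z_0,R)}V$. Let $\mathcal B_k$ consist of the configurations of $k$ conjugate pairs, each with a member in $B(z_0,2R)$. Then
$$\mathfrak m(\mathcal B_k)\ge\frac1{k!}(cR)^{k(k+1)}y^{k^2}e^{-CkR^2}V_*^{2k}.$$

*Proof.* Let $z_*$ attain $V_*$, and let $\xi_1,\dots,\xi_k$ be independent and uniform on $B(z_*,R)$. The mass is at least
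$$\frac{(\pi R^2)^k}{k!}\,\mathbb E\prod_{i\ne l}|\xi_i-\xi_l|\prod_{i,l}|\xi_i-\bar\xi_l|\prod_iV(\xi_i)^2.$$
We have $\mathbb E\log|\xi_i-\xi_l|\ge\log(cR)$. Also $\mathbb E\log|\xi_i-\bar\xi_l|\ge\log(cy)$, because $\Im\xi_i+\Im\xi_l$ has density at most $C/R$ and is at least $2\Im z_0-4R$. Jensen's inequality and (6) conclude. ∎

**Proof of (i).** Let $r\le R$. If $n(z_0,r)\ge4k$, then $B(z_0,r)$ contains $2k$ real eigenvalues or the upper members of $k$ pairs. Such configurations have $|\Delta|\le(2r)^{k(k-1)}(2y)^{k^2}$, so their mass is at most $(Cr)^{k(k+1)}y^{k^2}V_*^{2k}/k!$.

Apply (5) with $b=\mathcal B_k$ and $f$ the indicator of having at most $M$ points in $B(z_0,2R)$. The sum on the right is at most $2^{M+2k}$. Hence, for an absolute $C_1\ge1$,
$$\mathbb P\big(n(z_0,r)\ge4k,\ n(z_0,2R)\le M\big)\le2^{M+2k}(C_1r/R)^{k(k+1)}e^{C_1kR^2}. \tag{7}$$
By symmetry this holds for all $z_0$.

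Put $r_i=(2eC_1)^i$ and $k_i=\lceil K_1(r_i^2+\sqrt{\log N})\rceil$. With $r=r_i$, $k=k_i$, $2R=r_{i+1}$ and $M=4k_{i+1}$, the bound (7) is at most $\exp(-k_i^2+Ck_ir_i^2)\le N^{-2}$, for $K_1$ large. If $n(z_0,r_i)\ge4k_i$ for some $i\ge0$, the event in (7) occurs at the largest such $i$. A union bound over $O(N)$ lattice centers and $O(\log N)$ indices proves (i).

**Nearest neighbors.** For $\lambda\in S$, let $0=e_1\le e_2\le\cdots$ list the numbers $\min\{1,|\lambda'-\lambda|\}$, $\lambda'\in S$, with $e_i=1$ for $i>|S|$. Put
$$\Theta(S,\lambda)=\Big(1+\log\frac1{e_2}\Big)\prod_{i\ge3}e_i^{-1}.$$
If $\lambda$ is the eigenvalue nearest to $z$, then $|z-\lambda'|\ge|\lambda-\lambda'|/2$ for every $\lambda'$. Use this for all factors of $\omega$ except those of $\lambda$ and its nearest neighbor, and integrate these two. This gives
$$\Omega_x\le1+C\sum_{|\lambda-x|\le2}2^{n(\lambda,2)}\,\Theta(\Lambda,\lambda). \tag{8}$$

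**Lemma 2 (Critical integrability).** For fixed $s$, $0<q<9/2$ and a bounded set $E\subset\mathbb C$, both
$$\int_{S\subset E,\,|S|=s}\sum_{\lambda\in S}\Theta(S,\lambda)^q\,d\mu(S)\quad\text{and}\quad\int_{E^s}\Theta(\{\lambda_i\},\lambda_1)^{2q}\,|\Delta(\{\lambda_i\})|^2\prod_id^2\lambda_i$$
are finite.

*Proof.* Order the points by distance from the marked point $\lambda_1$. Decompose according to dyadic numbers $t_2\le\dots\le t_s\le C$ with $t_i/2<|\lambda_i-\lambda_1|\le t_i$. In the second integral, $|\Delta|\le C\prod t_i^{i-1}$ and the volume is at most $C\prod t_i^2$. A piece thus has measure at most $C\prod t_i^{2i}$. We claim that in the first integral it has measure at most $C\prod t_i^i$.

Consider the real monic polynomials of degree $d$ whose roots can be listed within distances $f_1\le\dots\le f_d$ of a given $\lambda_1\in\mathbb C$. Their Taylor coefficient of order $l<d$ at $\lambda_1$ is at most $C\prod_{i>l}f_i$. The coefficient vector $u\in\mathbb R^d$ thus satisfies $\|Mu-b\|\le C$, for a fixed vector $b$ and a complex triangular $M$ with $|\det M|=\prod f_i^{-i}$. Concavity of $\log\det$ gives $\det\Re(M^*M)\ge|\det M|^2$, where $\Re$ is taken entrywise. These polynomials therefore have measure at most $C\prod f_i^i$.

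If $\lambda_1$ is real, write $p_S=(z-\lambda_1)\tilde p$. Then $d\mu=|\tilde p(\lambda_1)|\,d\lambda_1\,d\tilde p$, and the claim follows with $f_i=t_{i+1}$. Otherwise $\bar\lambda_1=\lambda_l$ for some $l\ge2$. Factoring out both roots gives $d\mu=4|\Im\lambda_1||\tilde p(\lambda_1)|^2d^2\lambda_1\,d\tilde p$, with $|\Im\lambda_1|\le t_l$. The measure is then at most
$$Ct_l^2\prod_{2\le i<l}t_i^{i+1}\prod_{i>l}t_i^i\le C\prod_it_i^i,$$
which proves the claim.

It remains to sum $t_2^2\prod_{i\ge3}t_i^{i-q}$, or its square, against a power of $1+|\log t_2|$. Use the dyadic ratios $t_k/t_{k+1}\le1$ as variables, with $t_{s+1}$ a constant. By (3), the $k$-th ratio has exponent
$$\sum_{i=2}^ki-q(k-2)=\tfrac12(k-4)^2+\big(\tfrac92-q\big)(k-2)>0 .$$
Both sums converge. ∎

**Proof of (ii).** Work on the event (i). For $2\le k\le C\sqrt{\log N}$, apply (7) with $R=1$, $r=N^{-2/k^2}/C_1$ and $M=K(4+\sqrt{\log N})$. A union bound over the $O(N/r^2)$ points of a grid of mesh $r/2$ gives failure probability $N^{-1+o(1)}$. Taking $k=\lfloor i/4\rfloor$, w.h.p. every eigenvalue has $e_i\ge cN^{-128/i^2}$ for all $i\ge8$.

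Fix $k_0\ge8$. Among the $k_0$ eigenvalues nearest to $\lambda$, itself included, keep those within distance one and add their conjugates. Call this configuration $S_\lambda$. Since only $O(\sqrt{\log N})$ of the $e_i$ differ from one,
$$\Theta(\Lambda,\lambda)\le N^{128/k_0+o(1)}\,\Theta(S_\lambda,\lambda). \tag{9}$$

Fix $q<9/2$. By symmetry, consider $\lambda\in Q_x$ with $\Im\lambda\ge0$, and use Lemma 1 with $z_0=x$ and $R=6$. In each case below, $a(S)$ sums the stated weight over the marked points $\lambda\in S\cap Q_x$ for which $S$ has the stated form.

- If $\Im\lambda>2$, then $S_\lambda$ consists of $k\le k_0$ pairs with upper members in $B(\lambda,1)$. For the weight $\Theta^{2q}$, Lemma 2 gives $\mathfrak m(a)\le Cy^{k^2}V_*^{2k}\le C\mathfrak m(\mathcal B_k)$.
- If $\Im\lambda\le2$, then $S_\lambda\subset B(\lambda,5)$. For size $2k$ and the weight $\Theta^q$, Lemma 2 gives $\mathfrak m(a)\le CV_*^{2k}\le C\mathfrak m(\mathcal B_k)$.
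- In the same situation with size $2k+1$, freeze a real point $u\in J=[\Re x-6,\Re x+6]$. Once the restriction on $\Re\lambda$ is dropped, the integral of $a|\Delta|$ over the other points does not depend on $u$. It is finite, by Lemma 2 and integration over $u\in[0,1]$. Thus $\mathfrak m(a)\le CV_*^{2k}\int_JV$. The family obtained from $\mathcal B_k$ by adding a point of $J$ has mass at least $cV_*^{2k}\int_JV$, by the proof of Lemma 1 and $\mathbb E\log|\xi_i-u|\ge-C$.

Apply (5), with $f$ the indicator of having at most $K(144+\sqrt{\log N})$ points in $B(x,12)$. On the event (i), the expected total weight per square is at most $N^{o(1)}$. Only $O(\sqrt N)$ squares lie near the real axis, so
$$\sum_{|\Im\lambda|>2}\Theta(S_\lambda,\lambda)^{2q}\prec N,\qquad\sum_{|\Im\lambda|\le2}\Theta(S_\lambda,\lambda)^q\prec\sqrt N .$$
Monotonicity of $\ell^p$ norms gives $\sum_\lambda\Theta(S_\lambda,\lambda)^9\prec N^{9/(2q)}$. Combine this with (8), (9) and (i), taking $k_0$ large and $q$ close to $9/2$. ∎

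### B.2 Proof of Proposition 2 (Quartets are present)

In this proof all quartets are centered within distance one of $\sqrt N\mathcal O$, and quadruples are completed by their conjugates when masses are computed. Consider the squares $Q\subset\sqrt N\mathcal O$ of a grid of side $10$, and let $n_Q$ count their eigenvalues. Since $100/\pi>3$, the circular law gives w.h.p.
$$\sum_Q\binom{n_Q}4\ge\sum_Q(n_Q-3)\ge cN.$$
Let $\mathcal E$ be this event intersected with that of Proposition 1(i).

Given $\Lambda'$, let $z_*$ maximize $V$ on the closure of $Q$. The sixteen distances between a quadruple and its conjugate are of order $\sqrt N$. Quadruples in $Q$ therefore have mass at most $CN^8V(z_*)^8$.

The quartets centered in $B(z_*,1)$ form a subset of $\mathbb C^4$ of volume at least $c\eta^6$, invariant under rotation about $z_*$. On it, $|\Delta|\ge c\eta^{12}N^8$. By Jensen's inequality and (6), its mass is at least $c\eta^{18}N^8V(z_*)^8$. Sum over $Q$, noting that each quartet is counted a bounded number of times. Then (5) holds with $\vartheta=C\eta^{-18}$, $a$ the quadruples sharing a square, and $b$ the quartets.

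Let $X$ be the largest number of disjoint quartets, and let $m=N\eta^{18}/\log^4N$. Let $f(\Lambda')$ indicate that $X(\Lambda')\le m$ and that every unit disc contains at most $\log N$ points of $\Lambda'$.

If $f(\Lambda\setminus S)=1$ for some $S$ in $b$, then $X(\Lambda)\le m+4$. Every quartet meets a maximal disjoint family, so $\Lambda$ then has at most $4(m+4)(\log N+8)^3$ quartets. On the other hand, on $\mathcal E\cap\{X(\Lambda)\le m\}$ we have $f(\Lambda\setminus S)=1$ for all $S$. Hence
$$cN\,\mathbb P\big(\mathcal E,\ X(\Lambda)\le m\big)\le C\eta^{-18}m\log^3N,$$
and this probability is $O(1/\log N)$. ∎

### B.3 Proof of Proposition 3 (Moment inequality)

**Lemma 3 (One step).** For a fixed matrix $X\succeq0$ and a random matrix $Y\succeq0$,
$$\mathbb E\operatorname{tr}(X+Y)^p\le\operatorname{tr}(X+a\,\mathbb EY)^p+C_{p,a}\,\mathbb E(\operatorname{tr}Y)^p.$$

*Proof.* Put $u=\operatorname{tr}X^{p-1}Y$ and $y=\operatorname{tr}Y$. In the expansion of $(X+Y)^p$, a word with $l\ge2$ letters $Y$ has trace $\operatorname{tr}\prod_{i=1}^lY^{1/2}X^{b_i}Y^{1/2}$, where $\sum b_i=p-l$. By submultiplicativity of the trace norm and Hölder's inequality, its modulus is at most
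$$\prod_i\operatorname{tr}X^{b_i}Y\le u^{\frac{p-l}{p-1}}(y^p)^{\frac{l-1}{p-1}}.$$
Young's inequality gives $\operatorname{tr}(X+Y)^p\le\operatorname{tr}X^p+apu+C_{p,a}y^p$. Take expectations and use the convexity of $X\mapsto\operatorname{tr}X^p$. ∎

**Recursion over columns.** Let $R_k(z)$ be the resolvent of the leading principal submatrix with $k$ blocks. Consider finite sums $\Psi(z,w)=\sum_i\psi_i(z)\overline{\psi_i(w)}$, where each $\psi_i$ is a multiple of $\phi$ times entries of $r_v$ with distinct $v>k$. All poles are simple, so the following integrals converge absolutely:
$$X_k[\Psi]=\iint\Psi\,R_k(z)R_k(w)^*\succeq0,\qquad Z_k[\Psi]=\iint\Psi+\operatorname{tr}X_k[\Psi]\ge0 .$$
With $T$ the Gaussian entries above block $k$,
$$R_k=\begin{pmatrix}R_{k-1}&-R_{k-1}Tr_k\\0&r_k\end{pmatrix}. \tag{10}$$
Thus $X_k[\Psi]=(X_{k-1}[\Psi]\oplus0)+Y$, where $Y\succeq0$ comes from the last block column and has degree two in $T$. Since $\mathbb E\,TMT^T=(\operatorname{tr}M)I$,
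$$\mathbb E_TY=X_{k-1}[\Psi g_k]\oplus\iint\Psi\,r_k(z)r_k(w)^*,\qquad\mathbb E_T\operatorname{tr}Y=Z_{k-1}[\Psi g_k].$$
Apply Lemma 3, once to scalars and once to matrices, and use (F4) for $\operatorname{tr}Y$. The second summand of $\mathbb E_TY$ has trace at most $Z_{k-1}[\Psi g_k]$. We obtain
$$\mathbb E_TZ_k[\Psi]^p\le Z_{k-1}[\Psi(1+ag_k)]^p+C_*Z_{k-1}[\Psi g_k]^p,$$
$$\mathbb E_T\operatorname{tr}X_k[\Psi]^p\le\operatorname{tr}X_{k-1}[\Psi(1+ag_k)]^p+C_*Z_{k-1}[\Psi g_k]^p.$$
Both new kernels have the required form at level $k-1$. Start from $\Psi=\phi(z)\overline{\phi(w)}$ and iterate down to $X_0=0$ and $Z_0[\Psi]=\iint\Psi$. The set $U$ records the steps at which the second term is chosen. ∎

### B.4 Proof of Theorem 1 (Ninth-root law)

Multiply $h$ by a smooth cutoff equal to one on $B(0,2)$ and supported inside $B(0,3)$. W.h.p. this does not change $H$. By (1) and (F2), we may replace $H$ by $F/(\pi\sqrt N)$, with $F$ as in Proposition 3 and $\phi(z)=(\bar\partial h)(z/\sqrt N)$. After scaling, $|\phi|\le1$. All estimates below are uniform along a $C^1$-convergent sequence of kernels.

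We assume Proposition 1(i) and $\max_v\delta_v^2\le4\log N$, both of which hold w.h.p. Expectations in this section are conditional on the diagonal blocks.

**Starting notation.** Put
$$\ell=(\log N)^{1/3},\qquad d_v(z)=\operatorname{dist}(z,\sigma(B_v)),\qquad\gamma_v=\min\{1,\ell/d_v\}.$$
Since $n(z,r)\le2Kr^2$ for $r\ge\ell$, summation over dyadic annuli gives
$$\sum_v\gamma_v(z)^2\le C\ell^2\log N,\qquad\sum_x\gamma_v(x)^2\le C\ell^2\log N,\qquad\sum_v\gamma_v(z)^4\le C\ell^2. \tag{11}$$

For $\rho=N^\theta$ with fixed $\theta\in(0,\frac14)$, let
$$f_{z,w}(\lambda)=(|\lambda-z|^2+\rho^2)^{-1/2}(|\lambda-w|^2+\rho^2)^{-1/2}.$$
Then w.h.p., for all $z,w\in\mathcal D$ and all $z_0$ within distance one of $\sqrt N\mathcal O$, with $\mathcal O$ a fixed disc as in Proposition 2,
$$\sum_\lambda f_{z,w}(\lambda)\le\log\frac N{\rho^2+|z-w|^2}+C,\qquad\sum_\lambda f_{z_0,z_0}(\lambda)\ge\log\frac N{\rho^2}-C. \tag{12}$$
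Indeed, after the cutoff at scale $\sqrt N$, we have $\|\nabla^2f_{z,w}\|_{L^1}\le C\rho^{-2}$. So (F3), applied on a net of mesh $1/N$, replaces the sums by integrals up to $O(1)$. With $r=\rho+|z-w|$, the disc $B(z,3r)$ contributes $O(1)$. Outside it, $f_{z,w}=|\lambda-z|^{-2}(1+O(r/|\lambda-z|))$. Integrating gives (12).

**Lemma 4 (Products over blocks).** Fix $\epsilon\in(0,\frac14)$ and $a=1+\epsilon$. W.h.p., for all $z,w\in\mathcal D$ and all disjoint sets of blocks $U,U'$,
$$\prod_{v\in U}|g_v|\prod_{v\in U'}(1+a|g_v|)\le N^{1+C\epsilon}\,\frac{\omega(z)\omega(w)}{1+|z-w|^2}\prod_{v\in U}\gamma_v(z)\gamma_v(w).$$
Here $C$ is absolute, and $\omega$ may be restricted to the eigenvalues of the blocks in $U\cup U'$.

*Proof.* Let $\omega_v$ be the factor of $\omega$ belonging to block $v$. By (4), for large $N$, $\|r_v(z)\|_F\le\gamma_v(z)$ if $d_v(z)>\ell$. In all cases, $\|r_v(z)\|_F\le\sqrt{5\log N}\,\omega_v(z)\gamma_v(z)$.

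There are $O(\ell^2)$ blocks with an eigenvalue within $\ell$ of $z$ or $w$. Beyond their factors $\omega_v$ and $\gamma_v$, they cost $(C\log N)^{C\ell^2}=N^{o(1)}$. Call the other blocks far. They satisfy $|g_v|\le\gamma_v(z)\gamma_v(w)$, so it remains to bound $\exp(a\sum_{\rm far}|g_v|)$.

The terms of (4) containing $\delta_v$ sum to $O(\ell^{-2}\log N)=o(\log N)$. For the others take $\rho=N^\epsilon$. With $d=\min\{|\lambda-z|,|\lambda-w|\}$,
$$\frac1{|\lambda-z||\lambda-w|}\le f_{z,w}(\lambda)+\frac{\rho^2}{d^2(d^2+\rho^2)} .$$
Over far eigenvalues the last term sums to $O(\log\rho)$, again by dyadic annuli. Now apply (12). ∎

**Proof of (i).** Suppose first that $\phi$ is restricted to the squares $Q_x$ with $x$ in a set $\mathcal X$. Each $\gamma_v$ varies by a factor at most two on a square, and $\sum_{x'}(1+|x-x'|^2)^{-1}\le C\log N$. Lemma 4 and the Schur test therefore give
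$$I_U\le N^{1+C\epsilon}4^{|U|}\sum_{x\in\mathcal X}\Omega_x^2\prod_{v\in U}\gamma_v(x)^2.$$
Choose $v_0\in U$. By Hölder's inequality and (11), the $p$-th power of the last sum is at most
$$(C\ell^2\log N)^{p-1}\sum_{x\in\mathcal X}\Omega_x^{2p}\,\gamma_{v_0}(x)^2\prod_{v\in U\setminus\{v_0\}}\gamma_v(x)^{2p}.$$
Sum over $v_0$ and $U\setminus\{v_0\}$. For $p\ge2$, (11) gives $\prod_v(1+4^pC_*\gamma_v(x)^{2p})\le e^{O(\ell^2)}=N^{o(1)}$. As $\epsilon$ is arbitrary, Proposition 3 yields
$$\mathbb E\sum_ms_m(F)^{2p}\prec N^p\sum_{x\in\mathcal X}\Omega_x^{2p}. \tag{13}$$

Now split $F=\sum_iF_i$ according to the sets $\mathcal X_i=\{x:2^i\le\Omega_x<2^{i+1}\}$. By Proposition 1(ii), $O(\log N)$ of them are nonempty and $|\mathcal X_i|2^{9i}\prec N$. Use (13) with $p=4$ and $p=5$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_ms_m(F_i)^9\prec N^{9/2}|\mathcal X_i|2^{9i}\prec N^{9/2+1}.$$
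The triangle inequality for the Schatten $9$-norm and Markov's inequality prove (i).

**Proof of (ii).** Let $m=\lceil N^\alpha\rceil$. The upper bound follows from $m\,s_m(H)^9\prec N$. For the lower bound, choose $\mathcal O$ on which $|\bar\partial h|\ge c$. Fix $0<\theta\le(1-\alpha)/36$ and put
$$\rho=N^\theta,\qquad t=\eta^{-2}=N^{(1-\alpha)/9-\theta}\ge\rho^3 .$$

*Step 1: selecting quartets.* Proposition 2 provides $Nt^{-9}/\log^4N$ disjoint $\eta$-quartets. Let
$$\Xi_x=\sum_{|x'-x|\ge\rho/2}\Omega_{x'}|x'-x|^{-4}.$$
Young's convolution inequality gives $\sum_x\Xi_x^9\prec N\rho^{-18}$. Hence the number of squares with $\Xi_x>t\rho^{-3/2}$ is $\prec Nt^{-9}\rho^{-9/2}$. By Proposition 1(i), discarding the quartets centered in these squares removes at most half of them. A greedy choice then leaves
$$m'=\lfloor N^{\alpha+7\theta}/\log^7N\rfloor$$
quartets with centers at least $\rho\log N$ apart.

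Order the Schur form as follows. The blocks whose eigenvalues are farther than $\rho$ from every selected center come last, and form a submatrix $A'$ with resolvent $R'$. Just before them come the selected quartets, each as four consecutive $2\times2$ blocks. All other blocks come first. In Steps 2–4, fix a selected quartet $S$ with center $z_0\in Q_x$. The estimates are uniform in this choice.

*Step 2: the resolvent at the center.* Let $Y_k$ be one plus the squared Frobenius norm of the resolvent at $z_0$ of the first $k$ blocks of $A'$. By (10) and (F4), $Y_k=Y_{k-1}(1+\xi_k)$. Here $\xi_k\ge0$ has conditional mean $g_k=g_k(z_0,z_0)$ and conditional second moment at most $Cg_k^2$.

We have $\sum g_k^2=O(\rho^{-2})$. Since $\log(1+\xi)\ge\xi-\xi^2$, the inequalities of Chebyshev and Markov give, with probability $1-o(1)$,
$$\log(1+\|R'(z_0)\|_F^2)\ge\sum_kg_k-1.$$
Each center excludes $O(\rho^2)$ eigenvalues from $A'$. By the separation of the centers, all excluded eigenvalues together contribute $O(1)$ to $\sum_\lambda f_{z_0,z_0}(\lambda)$. So (4) and (12) give $\sum g_k\ge\log(N/\rho^2)-C$. With probability $1-o(1)$, therefore,
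$$\|R'(z_0)\|_F\ge c\sqrt N/\rho. \tag{14}$$

*Step 3: the divided difference.* Put
$$\Phi=\int\frac{\phi(z)}{p_S(z)}R'(z)\,d^2z,\qquad b=\int\frac{\phi(z)}{p_S(z)}\,d^2z .$$
Substitute $z=z_0+\eta\zeta u$. The choice of $c_0$ and the uniform continuity of $\bar\partial h$ give $|b|\ge ct$.

Write $\|\cdot\|_2=(\mathbb E\|\cdot\|_F^2)^{1/2}$, and let $\omega'$ be $\omega$ restricted to $\sigma(A')$. By (10) and Lemma 4,
$$\|R'(z)\|_2^2\le\prod_{v\text{ in }A'}(1+g_v(z,z))\prec N\omega'(z)^2 .$$
On $B(z_0,\rho-1)$, $R'$ is holomorphic and $\omega'=1$. Cauchy's estimate thus gives $\|R'(z)-R'(z_0)\|_2\prec\sqrt N|z-z_0|$ on $B(z_0,1)$. Moreover $\int|z-z_0|/|p_S|\le C/\eta$, and $|p_S(z)|\ge c|z-z_0|^4$ outside $B(z_0,1)$. By Minkowski's inequality,
$$\|\Phi-bR'(z_0)\|_2\prec\sqrt N(\eta^{-1}+\Xi_x)\le2\sqrt N\,t\rho^{-3/2}.$$
With (14), this shows that $\|\Phi\|_F\ge ct\sqrt N/\rho$ with probability $1-o(1)$.

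*Step 4: two large rows.* Label the blocks of $S$ as $1,\dots,4$, and let $Y$ be the squared norm of the two rows of $F$ in block $1$. Condition on all entries of $A$ outside the eight rows of $S$. Then $Y$ is a polynomial of degree at most eight in the remaining Gaussians.

Expand the resolvent as a sum over increasing paths of blocks. The paths that visit $1,2,3,4$ and then enter $A'$ contribute
$$\int\phi\;r_1T_{12}r_2T_{23}r_3T_{34}r_4T_{4,A'}R'\,d^2z ,$$
where the $T$'s are the corresponding Gaussian blocks. All other paths carry different multilinear monomials in the remaining Gaussians, so they are orthogonal to this term. Each summand of (4) is a positive semidefinite kernel, and hence
$$\mathbb EY\ge\iint\phi(z)\overline{\phi(w)}\,g_1g_2g_3g_4\operatorname{tr}R'(z)R'(w)^*\ge\|\Phi\|_F^2 .$$
By (F4) and Step 3, $Y\ge Nt^2/(\rho^2\log N)$ with probability $1-o(1)$.

*Step 5: from rows to singular values.* By Markov's inequality, w.h.p. at least half of the selected quartets satisfy this bound. Any $2m'$ rows have total squared norm at most the sum of the $2m'$ largest squared singular values. Thus
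$$\sum_{i\le2m'}s_i(H)^2\ge\frac{c\,m't^2}{\rho^2\log N}=N^{(7\alpha+2)/9+3\theta-o(1)}.$$
By (i) and Hölder's inequality, $\sum_{i\le m}s_i(H)^2\prec N^{(7\alpha+2)/9}$, which is negligible in comparison. Each remaining term is at most $s_m(H)^2$. Therefore, w.h.p.,
$$s_m(H)\ge\frac{ct}{\rho\sqrt{\log N}}=N^{(1-\alpha)/9-2\theta-o(1)}.$$
Since $\theta$ is arbitrarily small, (ii) follows. ∎

**Proof of corollary.** Let $\chi=\nu\sqrt N/(N+1)$, which tends to zero. By (2), on $\mathbf 1^\perp$ the operators $-jL^\uparrow/(\nu\sqrt N)$, $Z/\chi$ and $\exp(\beta L^\uparrow/(\nu\sqrt N))$ are filters of $G/\sqrt N$, with kernels
$$-\Im z,\qquad\frac{-\Im z}{1-\chi\Re z},\qquad e^{-j\beta\Im z}.$$
The first and third are not holomorphic on the unit disc, and the second converges to the first in $C^1$. By (F3), all three spectral radii tend to one. The constant signal adds a singular value $0$ or $1$, which does not affect the claim. Theorem 1 applies. ∎

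### B.5 Proof of Theorem 2 (Critical moment)

In an orthonormal basis starting with the constant signal, $L=\begin{pmatrix}0&u^T\\0&M\end{pmatrix}$. The map from the off-diagonal weights to $(u,M)$ is a linear bijection. Hence $M$ has a bounded, compactly supported density, bounded below near $\frac32(N+1)I$.

Subtracting one from every weight subtracts $(N+1)I$ from $M$ and leaves a Laplacian with nonnegative weights. By Gershgorin's theorem, the eigenvalues of $M$ thus have real part at least $N+1$, and $M^{-1}$ is uniformly bounded. The nonzero blocks of $L^\sharp$ are $u^TM^{-1}M^\sharp$ and $M^\sharp$, so $\|L^\sharp\|\asymp\|M^\sharp\|$.

**Finite moments.** The density of $M$ is dominated by a multiple of the Gaussian density. By (F1), its spectrum has a bounded $\mu$-density with bounded support. For bounded $z$, Cramer's rule gives $\|(M-z)^{-1}\|\le C\omega(z)$, with $\omega$ formed from $\sigma(M)$. By (1) and (8),
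$$\|M^\sharp\|\le C+C\sum_\lambda\Theta(\sigma(M),\lambda).$$
By Lemma 2, all moments of order $q<9/2$ are finite.

**Infinite moments.** First consider $G$, with $\eta$ small. Ask that it have $N-4$ real eigenvalues in $[3,4]$ and two conjugate pairs, with upper members within $c_0\eta$ of $x+\eta e^{j\pi/4}$ and $x+\eta e^{3j\pi/4}$ for some $x\in[0,1]$. The pairs range over a volume of order $\eta^3$ and have Vandermonde product of order $\eta^6$. By (F1), the event has probability at least $c\eta^9$.

The two pairs form an $\eta$-quartet $S$. Put them first in the Schur form, and let $\phi$ be $\bar\partial$ of a smooth compactly supported kernel equal to $\bar z$ on $B(0,5)$. The $(1,2)$ block of $\pi A^\sharp$ is $-\int\phi\,r_1T_{12}r_2$. By (4), its mean squared Frobenius norm is at least
$$\delta_1^2\delta_2^2\,\Big|\int\phi/p_S\Big|^2\ge c\,\delta_1^2\delta_2^2\,\eta^{-4}.$$
By (F2) and (F4), $\|G^\sharp\|\ge c\eta^{-2}$ with conditional probability bounded below. This remains true if we also require $\|G\|\le R$, for a large constant $R$.

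For small fixed $b>0$, the density of $(M-\frac32(N+1)I)/b$ dominates a multiple of the Gaussian density on $\{\|\cdot\|\le R\}$. The spectral conjugate commutes with this real affine change. Hence $\mathbb P(\|L^\sharp\|>t)\ge ct^{-9/2}$ for all large $t$, and all moments of order $q\ge9/2$ are infinite. ∎
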